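# On a Safeguarded Newton Method for Regular Fixed End-Point Problems and Its Mean Number of Steps

Claude

*Autonomous unpublished manuscript*

A safeguarded form of Stein's Newton method is given for integrands of class $C^3$ that are superlinear in the slope and satisfy the strengthened Legendre condition everywhere. For almost every right end point and every initial arc, either the estimates converge quadratically to a strong relative minimum, or a subsequence converges to a singular extremal. Suppose singular extremals are absent, as in every autonomous problem, and let the initial arcs and end points range over bounded sets. Then accuracy $\epsilon$ is reached in $N+\log_2\log_2(1/\epsilon)$ steps, where $N$ exceeds $t$ only on a set of end points of measure $O(t^{-2})$. In particular $N$ has a finite mean. The exponent 2 is best possible for the method.

## 1. Introduction

We are concerned with computing relative minima of

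$$I(y)=\int_0^1 f(x,y,y')\,dx \tag{1}$$

among arcs $y:[0,1]\to\mathbb R^n$ with $y(0)=0$, $y(1)=\sigma$. A change of variables reduces any fixed end-point problem to this form. Throughout, $f(x,y,v)$ is of class $C^3$ on $[0,1]\times\mathbb R^{2n}$ and satisfies Tonelli's conditions

$$f_{vv}\ \text{is positive definite},\qquad f(x,y,v)\ge\Theta(|v|)\ge0,\qquad \lim_{t\to\infty}\Theta(t)/t=\infty . \tag{2}$$

No convexity in $y$ and no upper bound on the growth of $f$ are assumed.

Stein [1, theorems 4 and 6] proved that Newton's method for the Euler equations converges quadratically to a strong relative minimum under three hypotheses: the initial estimate has a sufficiently small residual, its end points are not conjugate, and the limit has no interior conjugate point. We add safeguards to his method and remove all three hypotheses for almost every $\sigma$, provided the problem has no singular extremals. We also show that on the average over $\sigma$, for bounded initial arcs, this costs only a bounded number of additional steps. Stein's assumptions on $f$ are local, whereas (2) is global. Some global assumption is needed, since his example III has no solution.

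Later work on Newton's method in function space has had to deal with the fact that $I$ is smooth in one norm while its second variation is coercive in another. Local quadratic convergence near a solution with coercive second variation is known for general control problems; see Dontchev, Hager, Poore, and Yang [2] and the recent paper of Feng and Zhang [3]. Globally convergent variants were given by Gerdts [4], who reduces the residual under regularity conditions, and by Schiela [5], who uses cubic regularization in an abstract setting.

For functions with a Lipschitz Hessian in a single norm, $O(\epsilon^{-3/2})$ steps suffice to reduce the gradient to $\epsilon$ [6], and this can be combined with local quadratic convergence [7]. More smoothness gives the exponent $4/3$, up to logarithms [8]. Much milder dependence on $\epsilon$ is known when constants of nondegeneracy for all critical points are assumed, and those constants then enter the bound [9]. Averaging the cost of Newton's method over the data goes back to Smale [10], and averages over random perturbations of an objective function are studied in [11]. We know of no earlier bound of the form $C+\log_2\log_2(1/\epsilon)$ for the mean cost of the nonconvex problem (1). Here the integrand is fixed, only the $n$ coordinates of $\sigma$ are averaged, and the initial arc may be the worst one in a bounded set for each $\sigma$.

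The method is described in section 2. Sections 3, 4, and 5 analyze its steps and deal with the two norms. Section 6 contains a covering lemma, and section 7 connects it with arcs whose end points are nearly conjugate. The steps are counted in section 8, and singular extremals are treated in section 9. The main results, theorems 2 and 3, are in section 10. The examples of section 11 show in what respects they are sharp.

As in [1], each linear problem is supposed to be solved exactly. Our constants depend on $f$ and $n$, and we do not estimate that dependence.

## 2. A Safeguarded Form of Newton's Method

Let $Y$ be the space of arcs of class $C^1$ with $y(0)=0$, and let $U$ be the subspace on which $y(1)=0$. Write

$$\|y\|=\max|y'|,\qquad \langle\eta,\zeta\rangle=\int_0^1\eta'\cdot\zeta'\,dx,\qquad \|\eta\|_2=\langle\eta,\eta\rangle^{1/2}.$$

Since $\max|y|\le\|y\|_2\le\|y\|$, the first norm agrees with that of [1].

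Let $\psi(t)=0$ for $0\le t\le1$ and $\psi(t)=(t-1)^4/(2-t)$ for $1<t<2$. This function is nondecreasing, convex, and of class $C^3$. For $R\ge1$ put

$$F(x,y,v)=f(x,y,v)+\psi(|v|/R),\qquad I_R(y)=\int_0^1F(x,y,y')\,dx\qquad(\|y\|<2R).$$

Let $\Pi w=w-\int_0^1w\,dx$. Stein's operator $T(y)$ for the integrand $F$, and its variation $\delta T(y;\zeta)$ in a direction $\zeta\in Y$, are the elements of $U$ given by

$$T(y)'=\Pi\Big[F_v-\int_0^xF_y\,dt\Big],$$

$$\delta T(y;\zeta)'=\Pi\Big[F_{vv}\zeta'+F_{vy}\zeta-\int_0^x(F_{yv}\zeta'+F_{yy}\zeta)\,dt\Big]. \tag{3}$$

For $\eta\in U$, the first and second variations of $I_R$ are $\langle T(y),\eta\rangle$ and $Q(y;\eta)=\langle\delta T(y;\eta),\eta\rangle$. Set

$$r(y)=\|T(y)\|,\qquad \kappa(y)=\inf\{Q(y;\eta):\eta\in U,\ \|\eta\|_2=1\}.$$

When $\|y\|\le R$, all these quantities are those of $f$ itself, and $r(y)=0$ means that $y$ is an extremal of (1).

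The method carries an arc $y$ and two numbers $R$, $M$. At the start, $y=y^{(0)}$ is any arc of $Y$ ending at $\sigma$, $M=2$, and $R$ is the least of the numbers $1,2,4,\dots$ with $R\ge\|y^{(0)}\|$. One *cycle* proceeds as follows, with $r=r(y)$ and $\kappa=\kappa(y)$.

(I) If $r\le1/R$ and $\|y\|>R/2$, double $R$ and end the cycle.

(II) Otherwise make a *trial*. Put

$$s=\sqrt{Mr},\qquad d=\max(s,-\kappa)/M .$$

If $\kappa\ge-s$, find $\eta\in U$ from

$$T(y)+\delta T(y;\eta)+\lambda\eta=0,\qquad \lambda=\begin{cases}0,&\kappa>s,\\ 2s,&|\kappa|\le s,\end{cases} \tag{4}$$

taking $\eta=0$ when $r=0$. If $\kappa<-s$, put $\lambda=0$ and choose any $\eta\in U$ with

$$\delta T(y;\eta)=\kappa\eta,\qquad\|\eta\|=d,\qquad\langle T(y),\eta\rangle\le0. \tag{5}$$

(III) Let $y_+=y+\eta$. The trial is *accepted* if

$$\|y_+\|<2R,\qquad I_R(y_+)\le I_R(y),\qquad\|T(y_+)+\lambda\eta\|\le1, \tag{6}$$

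and at least one of the following holds:

$$I_R(y)-I_R(y_+)\ge d^3; \tag{7}$$

$$\kappa\ge-s\quad\text{and}\quad r(y_+)\le(1-1/M)\,r. \tag{8}$$

If the trial is accepted, replace $y$ by $y_+$. If not, double $M$.

An infinite sequence of cycles is a *run*, and $y^{(k)}$ is the arc held after $k$ cycles. An accepted trial satisfying (7) is a *descent step*. The nonnegative number $I_R(y)$ starts at $I(y^{(0)})$ and never increases, even when $R$ is doubled.

A cycle requires at most one Sturm–Liouville eigenvalue computation and one linear boundary problem. No bounds for $f$ need be known. When $\lambda=0$ and $\|y\|\le R$, equation (4) is exactly Stein's step.

Several ingredients are borrowed. Choosing among a Newton step, a shifted Newton step, and a direction of negative curvature follows Royer and Wright [12] and Gratton, Jerad, and Toint [13]. The shift by the square root of the residual is used in [13, 14]. Altering the integrand for large slopes is a device of regularity and existence theory [15, 16]. The last test in (6) and the alternative (8) serve here to control the norm $\|\cdot\|$, which the value of the integral does not control.

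## 3. Some Properties of $T$ and $\delta T$

In this section $R$ and a number $R''<2R$ are fixed. The arcs $y$, $y+\zeta$, $y+\eta$ at which $T$, $I_R$, or $\kappa$ is evaluated have norm at most $R''$.

LEMMA 1. *There are constants $0<m\le1\le L$ such that $F_{vv}\ge m$ along these arcs and, for $\zeta\in Y$, $\eta\in U$, $\lambda\ge0$,*

$$r(y)\le L,\qquad|\kappa(y)|\le L,\qquad|\kappa(y+\zeta)-\kappa(y)|\le L\|\zeta\|, \tag{9}$$

$$\|T(y+\zeta)-T(y)-\delta T(y;\zeta)\|\le L\|\zeta\|^2, \tag{10}$$

$$|I_R(y+\eta)-I_R(y)-\langle T(y),\eta\rangle-\tfrac12Q(y;\eta)|\le L\|\eta\|\,\|\eta\|_2^2, \tag{11}$$

$$(m+\lambda)\|\eta\|\le\|\delta T(y;\eta)+\lambda\eta\|+L\|\eta\|_2. \tag{12}$$

On the compact convex set $0\le x\le1$, $|y|\le R''$, $|v|\le R''$, the derivatives of $F$ up to the third order are bounded and $F_{vv}$ is uniformly positive definite. Taylor's theorem gives (9), (10), and (11). By (3), the function $(\delta T(y;\eta)+\lambda\eta)'$ differs from $(F_{vv}+\lambda)\eta'$ at every point by at most a constant times $\|\eta\|_2$. This gives (12).

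LEMMA 2. *Let $B=2L/m$ and $\kappa=\kappa(y)$. If $\lambda\ge0$, $\lambda+\kappa>0$, and $g\in U$, the equation $\delta T(y;\eta)+\lambda\eta=g$ has a unique solution in $U$, and*

$$\|\eta\|_2\le\frac{\|g\|_2}{\lambda+\kappa},\qquad\|\eta\|\le\frac{B\|g\|}{\lambda+\kappa}. \tag{13}$$

*If $\kappa<m$, the equation $\delta T(y;\eta)=\kappa\eta$ has a nonzero solution in $U$.*

On the completion of $U$ in $\|\cdot\|_2$, the operator $\delta T$ is bounded and self-adjoint, and $\kappa$ is the least point of its spectrum. This gives a unique solution in the completion, and the first bound in (13). The part of $\delta T$ coming from $F_{vv}$ is at least $m$, and the rest is compact. By Weyl's theorem, $\kappa$ is therefore an eigenvalue if $\kappa<m$.

In the two cases, (3) shows that $(F_{vv}+\lambda)\eta'$ or $(F_{vv}-\kappa)\eta'$ is continuous, so that $\eta\in U$. Finally, (12) and the first bound give $(m+\lambda)\|\eta\|\le\|g\|(\lambda+2L)/(\lambda+\kappa)$, which implies the second.

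Thus every trial is well defined. In case (4) we have $\lambda+\kappa\ge s$ and $r=sd$. Hence in all cases

$$\|\eta\|\le Bd,\qquad r\le Md^2,\qquad-\kappa\le Md,\qquad d\le L/\sqrt M. \tag{14}$$

## 4. Bounds for the Slopes and for $M$

Let $\nu\ge1$, and consider runs with $I(y^{(0)})\le\nu$. The first lemma is a maximum principle that keeps the slopes away from the barrier.

LEMMA 3. *There is a number $R'$ with $R\le R'<2R$, depending only on $f$, $\nu$, $R$, such that $\|y\|\le R'$ for as long as the parameter has the value $R$.*

The first arc held with this value of the parameter has $\|y\|\le R$. It is therefore enough to bound $\|y_+\|$ for an accepted trial with $\|y_+\|>\max(\|y\|,R)$.

Let $|y_+'|$ attain its maximum at $x^*$, and let $u$ be the unit vector in the direction of $y_+'(x^*)$. Then $\eta'(x^*)\cdot u\ge0$, so (6) gives $T(y_+)'(x^*)\cdot u\le1$.

Let $w(x)$ be the gradient of $\psi(|v|/R)$ at $v=y_+'(x)$. Then $w(x^*)=Wu$, where

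$$W=\max|w|=R^{-1}\psi'(\|y_+\|/R).$$

Since $I_R(y_+)\le\nu$, we have $\psi(|y_+'|/R)\le2\nu$ on a set of measure at least $1/2$. On that set $|w|\le C$, where $C$ depends only on $\nu$ and $R$. Hence $|\int_0^1w\,dx|\le C+W/2$. The difference $T(y_+)'-\Pi w$ involves only $f$, and is bounded by a constant $C'$ depending on $f$ and $R$. It follows that

$$1\ge W-(C+W/2)-C'.$$

So $W$ is bounded. As $\psi'(t)\to\infty$ when $t\to2$, the lemma follows.

From now on we take $R''=(R'+2R)/2$ in section 3.

LEMMA 4. *Every trial is accepted if $M$ exceeds a number depending only on $f$, $\nu$, $R$.*

By (14), $\|y_+\|\le R''$ for large $M$, so lemma 1 applies.

Suppose first that $\eta$ is given by (5). Then $\kappa=-Md$, and (12) with $-\kappa$ in place of $\lambda$ gives $\|\eta\|_2\ge md/L$. By (11), for large $M$,

$$I_R(y)-I_R(y_+)\ge(M/2-L)\,d\,(md/L)^2\ge d^3.$$

Also $d\le L/M$, so (10) and (14) give $r(y_+)\le(2M+L)d^2\le1$ for large $M$. The trial is accepted.

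Now let $\eta$ be given by (4). The case $r=0$ is trivial, so let $r>0$. Take $M$ so large that

$$L\|\eta\|\le s/4,\qquad L\|\eta\|\le m/4.$$

This is possible by (14), since $d=s/M$. By (10), $\|T(y_+)+\lambda\eta\|\le L\|\eta\|^2\le1$. By (4),

$$\langle T(y),\eta\rangle+\tfrac12Q(y;\eta)=-\tfrac12Q(y;\eta)-\lambda\|\eta\|_2^2\le-\tfrac12s\|\eta\|_2^2 .$$

Consequently

$$I_R(y)-I_R(y_+)\ge\tfrac14s\|\eta\|_2^2,\qquad r(y_+)\le(\lambda+L\|\eta\|)\|\eta\|, \tag{15}$$

and (6) holds. We now compare the two norms of $\eta$.

If $L\|\eta\|_2\le m\|\eta\|/2$, then (12) gives $(\lambda+m/2)\|\eta\|\le r$. Therefore

$$r(y_+)\le\frac{\lambda+m/4}{\lambda+m/2}\,r .$$

Since $\lambda\le2\sqrt{LM}$, condition (8) holds for large $M$.

If instead $L\|\eta\|_2>m\|\eta\|/2$ and (8) fails, then $r/2\le r(y_+)\le3s\|\eta\|$, so that $\|\eta\|\ge d/6$. By (15), the integral decreases by at least $\frac14Md\,(md/(12L))^2$. This is at least $d^3$ for large $M$, and lemma 4 is proved.

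DEFINITION 1. Let $R^*$ be a power of 2. A run is of *class* $(\nu,R^*)$ if $I(y^{(0)})\le\nu$ and $R$ never exceeds $R^*$.

Until the end of section 8, all runs belong to one such class. We choose $m$, $L$, $B$ common to the finitely many values $R\le R^*$. Unless otherwise stated, $C$ and $c$ denote positive constants depending only on $f$, $\nu$, $R^*$. By lemma 4, $M$ never exceeds such a constant $M^*$. Hence at most $C$ cycles of a run are spent in doubling $R$ or $M$.

LEMMA 5. *Suppose the first $k$ cycles contain $j$ descent steps, and every accepted trial among them has $d\ge\alpha$, where $0<\alpha\le1$. Then*

$$k\le C\,(1+j+\log(1/\alpha)).$$

The doublings divide these cycles into at most $C$ blocks of consecutive accepted trials, in each of which $R$ and $M$ are fixed. For an accepted trial, (9), (10), and (14) give $r(y_+)\le Cd^2$ and $-\kappa(y_+)\le Cd$. So from one trial of a block to the next, $d$ is multiplied by at most a constant $C_0\ge1$.

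If neither of the two trials is a descent step, both satisfy (8). Then $d=\sqrt{r/M}$ for both, and $d$ is multiplied by at most $\theta=(1-1/M^*)^{1/2}$. At most $2j$ consecutive pairs involve a descent step. A block of length $\ell$ therefore satisfies

$$\alpha\le L\,C_0^{2j}\,\theta^{\ell-1-2j},$$

and the lemma follows on taking logarithms.

## 5. The Final Stage of a Run

DEFINITION 2. Let $K>0$ be given by $K^2=\max(M^*,L^2R^*,8LB^2)$. A trial is *final* if $\kappa>K\sqrt r$.

The next lemma is the usual argument of Kantorovich and Stein, together with a check that the safeguards do not interfere.

LEMMA 6. *From a final trial onward, every trial is final and is an accepted step of Stein's method for $f$. The estimates converge quadratically to an extremal $\bar y$ with $\kappa(\bar y)>0$, which affords a strong relative minimum to $I$. After $j$ of these steps the error is at most $2^{-2^j}$.*

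At a final trial $\kappa>s$, so $\lambda=0$. Also $r<L^2/K^2\le1/R$. Since rule (I) did not apply, $\|y\|\le R/2$.

Put $\omega=4LB^2r/\kappa^2$, so that $\omega<1/2$. By (13) and $B\ge2$,

$$\|\eta\|\le Br/\kappa\le\kappa\omega/(8L)\le\omega/8 .$$

Thus $\|y_+\|\le R$, and lemma 1 gives

$$r(y_+)\le\omega r/4,\qquad\kappa(y_+)\ge(1-\omega/8)\kappa,$$

$$I_R(y)-I_R(y_+)\ge(\kappa/2-L\|\eta\|)\|\eta\|_2^2\ge0.$$

Hence (6) and (8) hold. Moreover $r(y_+)/\kappa(y_+)^2\le\omega r/\kappa^2$. Because $\|y_+\|\le R$, doubling $R$ changes neither $r(y_+)$ nor $\kappa(y_+)$. The next trial is therefore final, with $\omega$ replaced by at most $\omega^2$.

The successive values satisfy $\omega_j\le2^{-2^j}$. Summing the lengths of the steps gives a limit $\bar y$ and the stated error bound. We have $T(\bar y)=0$, and $\kappa(\bar y)>0$ because $\prod(1-\omega_j/8)>0$. Applying (10) and (13) to

$$\delta T(y;y_+-\bar y)=T(\bar y)-T(y)-\delta T(y;\bar y-y)$$

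yields $\|y_+-\bar y\|\le BL\,\kappa(y)^{-1}\|y-\bar y\|^2$.

No point of $(0,1]$ is conjugate to $0$ on $\bar y$, since the corresponding Jacobi field, extended by zero, would make $Q$ vanish. By the classical sufficiency theorem [17, chapter 3], an extremal with this property affords a strong relative minimum when $f_{vv}$ is everywhere positive definite. This proves lemma 6.

## 6. A Covering Lemma

This section is independent of the preceding ones. Let $P\subset\mathbb R^n$ be compact and let $\Lambda\ge1$. Suppose that vectors $E(p)\in\mathbb R^n$ and $n\times n$ matrices $A(p)$ satisfy, for $p,q\in P$,

$$|A(q)-A(p)|\le\Lambda|q-p|,\qquad|E(q)-E(p)-A(p)(q-p)|\le\Lambda|q-p|^2. \tag{16}$$

Let $\mu_1(p)\ge\dots\ge\mu_n(p)$ be the singular values of $A(p)$, and let $\mathbb B$ be the closed unit ball. For $h=1,\frac12,\frac14,\dots$ put

$$P_h=\{p\in P:\mu_n(p)\le\Lambda h\},$$

and choose a maximal subset $Z_h$ of $P_h$ whose points are more than $h$ apart. By a *pair* we mean $(h,p)$ with $p\in Z_h$. To each pair attach the set

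$$S(h,p)=E(p)+hA(p)\mathbb B+2\Lambda h^2\mathbb B .$$

Let $G(\sigma)$ be the number of pairs, of all scales $h$ together, for which $\sigma\in S(h,p)$.

Coverings of nearly critical values are the subject of Yomdin's quantitative Sard theory [18]. A related theorem of Gulevich [19] says that the number of preimages under a compactly supported $C^2$ map of $\mathbb R^n$ into itself is integrable to every power below 2. We need a bound at the exponent 2 for approximate preimages, counted over all scales at once.

LEMMA 7. *There is a constant $C$ such that $\operatorname{meas}\{\sigma:G(\sigma)>t\}\le Ct^{-2}$ for all $t>0$.*

In this proof the constants depend only on $P$, $A$, $\Lambda$, $n$. Give each pair the weight

$$J(h,p)=\prod_{i=1}^n(\mu_i(p)+h).$$

Call a family of pairs a *chain* if any two members $(h,p)$, $(h',q)$ satisfy $|p-q|\le8\max(h,h')$. A chain has at most $C$ members of each scale. For two members with $h\le h'$, we have $|\mu_i(p)-\mu_i(q)|\le8\Lambda h'$ and $\mu_n(p)+h\le(1+\Lambda)h$. Therefore

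$$J(h,p)\le C\,(h/h')\,J(h',q).$$

It follows that, in any chain and for any $\tau>0$,

$$\sum_{J\le\tau}J\le C\tau,\qquad\sum_{J>\tau}\frac1J\le\frac C\tau. \tag{17}$$

Indeed, in the first sum compare each term with one of largest scale. In any finite part of the second, compare each term with one of smallest scale. A geometric series results in each case.

Write $G=G_1+G_2$, where $G_1$ counts the pairs with $J\le\tau$ and $G_2$ counts the others.

*The function $G_1$ has a small integral.* The set $S(h,p)$ lies in a box with half-sides $h\mu_i(p)+2\Lambda h^2$, so its measure is at most $Ch^nJ(h,p)$. For each point $w$, the pairs with $|w-p|\le h$ form a chain, which is empty for $w$ outside a fixed bounded set. By (17),

$$\int G_1\,d\sigma\le C\sum_{J\le\tau}h^nJ\le C\int\sum_{J\le\tau,\ |w-p|\le h}J\;dw\le C\tau. \tag{18}$$

*The function $G_2$ is bounded.* Let $\gamma=1/(16\Lambda)$ and

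$$D(h,p)=p+\gamma A(p)^{\mathsf T}\mathbb B+h\mathbb B .$$

These sets lie in a fixed bounded set. Each contains an ellipsoid with semiaxes $\gamma\mu_i(p)+h$, and so has measure at least $cJ(h,p)$. We claim that, for fixed $\sigma$ and $w$, the pairs with $\sigma\in S(h,p)$ and $w\in D(h,p)$ form a chain.

Suppose that $(h,p)$ and $(h',q)$ are two of them, with $h\le h'$ and $\ell=|q-p|>8h'$. There are $u,u'\in\mathbb B$ such that both $E(p)+hA(p)u$ and $E(q)+h'A(q)u'$ are within $2\Lambda h'^2$ of $\sigma$. Put $a=q-p+h'u'-hu$. Then

$$\begin{aligned}A(p)a={}&[A(p)(q-p)-E(q)+E(p)]\\&+[E(q)+h'A(q)u'-E(p)-hA(p)u]+h'[A(p)-A(q)]u'.\end{aligned}$$

By (16) and $|a|\le5\ell/4$,

$$|A(p)a|\le\Lambda(\ell^2+4h'^2+h'\ell)\le2\Lambda\ell^2,\qquad|A(q)a|\le4\Lambda\ell^2.$$

Since $D(h,p)$ and $D(h',q)$ meet, some vector

$$b=\gamma\,[A(p)^{\mathsf T}e-A(q)^{\mathsf T}e'],\qquad e,e'\in\mathbb B,$$

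lies within $2h'$ of $q-p$. The preceding bounds give $a\cdot b\le6\gamma\Lambda\ell^2=\frac6{16}\ell^2$. But $a$ and $b$ are both within $\ell/4$ of $q-p$, so $a\cdot b\ge\frac7{16}\ell^2$. This contradiction proves the claim.

Summing over the pairs counted by $G_2(\sigma)$ and using (17), we obtain

$$G_2(\sigma)\le C\sum\frac{\operatorname{meas}D(h,p)}{J(h,p)}=C\int\sum_{D(h,p)\ni w}\frac1{J(h,p)}\,dw\le\frac{C_2}\tau .$$

Choose $\tau=2C_2/t$. Then $G>t$ implies $G_1>t/2$. By (18), this occurs on a set of measure at most $Ct^{-2}$, and lemma 7 is proved.

## 7. Arcs Whose End Points Are Nearly Conjugate

By (2), the map $v\mapsto f_v(x,y,v)$ has an inverse $V(x,y,\cdot)$ defined on all of $\mathbb R^n$, and $V$ is of class $C^2$. The Euler equations are equivalent to the canonical system

$$z'=V(x,z,w),\qquad w'=f_y(x,z,V(x,z,w)). \tag{19}$$

LEMMA 8. *Let $z$ solve the Euler equations on an interval $X\subset[0,1]$, and let $y\in Y$, $\|y\|<2R$. Suppose that $|y|,|y'|,|z|,|z'|\le\beta\le R$ on $X$. Then $e=|y-z|+|y'-z'|$ satisfies*

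$$e(x)\le C_\beta\,(e(x_0)+r(y))\qquad(x,x_0\in X), \tag{20}$$

*where $C_\beta$ depends only on $f$ and $\beta$. Also, if $\|y\|\le\beta\le R$, then*

$$\|\zeta\|\le C_\beta\,(|\zeta'(0)|+\|\delta T(y;\zeta)\|)\qquad(\zeta\in Y). \tag{21}$$

The function $u=F_v(x,y,y')-T(y)'$ is of class $C^1$, with $u'=f_y(x,y,y')$. On $X$ we have $y'=V(x,y,u+T(y)')$. Comparison with (19) gives

$$|y'-z'|+|u'-w'|\le C_\beta\,(|y-z|+|u-w|+r(y)).$$

At $x_0$ we have $|u-w|\le C_\beta e(x_0)+r(y)$. Gronwall's inequality now gives (20). The same argument, applied to $\zeta$ and $u=f_{vv}\zeta'+f_{vy}\zeta-\delta T(y;\zeta)'$, gives (21).

Let $z_p$ be the extremal with $z_p(0)=0$, $z_p'(0)=p$. It exists on $[0,1]$ for an open set of $p$, and there $E(p)=z_p(1)$ is of class $C^2$. Let $A(p)$ be the derivative of $E$. Then $A(p)u=\zeta(1)$, where $\zeta$ is the Jacobi field along $z_p$ with $\zeta(0)=0$, $\zeta'(0)=u$.

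Let $P$ be the set of $p$ for which $z_p$ exists on $[0,1]$ and $\|z_p\|\le R^*$. It is compact, by continuous dependence and the continuation of bounded solutions. Hence (16) holds for all large $\Lambda$: for nearby points by Taylor's theorem, and for the others by boundedness.

LEMMA 9. *The constant $\Lambda$ and a scale $h_0$ can be so chosen that the following holds. If a trial that is not final is made from an arc $y$ ending at $\sigma$, and $h$ is a scale with $d\le h\le h_0$, then there is $p\in Z_h$ with*

$$\sigma\in S(h,p),\qquad\|y-z_p\|\le Ch.$$

*Moreover $r(y)\le Ch^2$ and $I_R(y)=I(y)$.*

By (14) and $\kappa\le K\sqrt r$, we have $r\le Ch^2$ and $|\kappa|\le Ch$. If $h_0$ is small, then $r\le1/R^*$, and so $\|y\|\le R/2$ by rule (I). The barrier thus vanishes along $y$, and we may compute with the parameter $R^*$.

Put $q=y'(0)$. For as long as $|z_q'|\le R^*$, inequality (20) gives $|y'-z_q'|\le Ch^2<1/2$, which keeps $|z_q'|$ below $R^*$. Hence $q\in P$, and

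$$\|y-z_q\|\le Ch^2,\qquad|E(q)-\sigma|\le Ch^2 .$$

By (9), $|\kappa(z_q)|\le Ch<m$ for small $h_0$. Lemma 2 provides $\varphi\in U$ with $\|\varphi\|=1$ and $\|\delta T(z_q;\varphi)\|\le Ch$. By (21), $|\varphi'(0)|\ge c$ for small $h_0$. Let $\zeta\in Y$ be the Jacobi field with $\zeta'(0)=\varphi'(0)$. Since $\delta T(z_q;\zeta)=0$, inequality (21) gives $\|\varphi-\zeta\|\le Ch$. Therefore

$$|A(q)\varphi'(0)|=|\zeta(1)-\varphi(1)|\le Ch,$$

so that $\mu_n(q)\le Ch$.

None of these constants depends on $\Lambda$. We may thus fix $\Lambda$ so large that $q\in P_h$ and $|E(q)-\sigma|\le\Lambda h^2$. Choose $p\in Z_h$ with $|p-q|\le h$. Then (16) shows that $\sigma\in S(h,p)$, and (20) shows that $\|y-z_p\|\le Ch$. This proves lemma 9.

## 8. Convergence of Runs in Which $R$ Is Bounded

THEOREM 1. *For each class $(\nu,R^*)$ there are a constant $C$ and a Borel function $N:\mathbb R^n\to[0,\infty]$ with*

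$$\operatorname{meas}\{\sigma:N(\sigma)>t\}\le Ct^{-2}\qquad(t>0), \tag{22}$$

*such that every run of the class with right end point $\sigma$ has the following properties.*

(a) *If $N(\sigma)<\infty$, every trial after the first $N(\sigma)$ cycles is an accepted step of Stein's method. The estimates converge quadratically to a strong relative minimum $\bar y$ with nonconjugate end points, and for $0<\epsilon\le1/2$,*

$$\|y^{(k)}-\bar y\|\le\epsilon\quad\text{whenever}\quad k\ge N(\sigma)+\log_2\log_2(1/\epsilon). \tag{23}$$

(b) *For every $\sigma$ and $0<\epsilon\le1$, the run reaches within $C\epsilon^{-3/2}$ cycles an arc with $r\le\epsilon$ and $\kappa\ge-\sqrt\epsilon$, these quantities being formed for $f$ itself.*

Let $G$ be the function of section 6 for the data of section 7, and suppose $G(\sigma)<\infty$. Consider any initial segment of the run that contains no final trial. Every trial in it has

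$$d>h_0\,2^{-G(\sigma)}. \tag{24}$$

Otherwise lemma 9 would place $\sigma$ in sets $S(h,p)$ of $G(\sigma)+1$ different scales.

We next count the descent steps in the segment. By (7), at most $\nu h_0^{-3}$ of them have $d>h_0$. To each of the others assign the scale $h$ with $h/2<d\le h$, and a point $p\in Z_h$ given by lemma 9. At most $G(\sigma)$ pairs $(h,p)$ are used.

Let two steps assigned to the same pair start from $y$ and $\tilde y$. Then $\eta=\tilde y-y$ lies in $U$, and $\|\eta\|\le Ch$. We apply lemma 1 with the parameter $R^*$. By (10),

$$\|\delta T(y;\eta)\|\le r(y)+r(\tilde y)+L\|\eta\|^2\le Ch^2 .$$

It follows from (11) that

$$|I(\tilde y)-I(y)|\le Ch^3.$$

On the other hand, each of these steps lowers $I_R$ by at least $h^3/8$, and $I_R$ never increases during the run. So at most $C$ steps are assigned to any one pair, and the segment contains at most $C(1+G(\sigma))$ descent steps.

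By lemma 5 and (24), the segment has at most $C(1+G(\sigma))$ cycles. A final trial must therefore occur within that number of cycles. Lemma 6 then applies, and at most $C$ later cycles are spent in doubling $R$. Thus (a) holds with

$$N(\sigma)=C(1+G(\sigma))\qquad(|\sigma|\le R^*).$$

No run of the class has $|\sigma|>R^*$, and there we put $N=0$. Inequality (22) follows from lemma 7 for large $t$, and from the boundedness of the ball $|\sigma|\le R^*$ for the remaining $t$.

For (b) we may suppose $\epsilon\le1/R^*$, at the cost of enlarging $C$. Until a trial is made with $r\le\epsilon$ and $\kappa\ge-\sqrt\epsilon$, every trial has $d\ge\sqrt\epsilon/M^*$. By (7), there are at most $C\epsilon^{-3/2}$ descent steps before that time, and lemma 5 bounds the number of cycles. At the trial in question $\|y\|\le R/2$ by rule (I), so the barrier vanishes. This completes the proof.

## 9. Singular Extremals

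It remains to see what happens when $R$ increases indefinitely.

DEFINITION 3. An absolutely continuous arc $z$ with $z(0)=0$ and $I(z)<\infty$ is a *singular extremal* if almost every point of $[0,1]$ lies in the interval of existence of a maximal solution of the Euler equations that coincides there with $z$ and has an unbounded derivative.

Such arcs appear in Tonelli's partial regularity theorem [15, 20]. The absence of bounded solutions with unbounded derivative is used as a hypothesis for existence and regularity in [21].

LEMMA 10. *Let $R_j\to\infty$, and let $y_j\in Y$ satisfy*

$$I(y_j)\le\nu,\qquad R_j/2<\|y_j\|<2R_j,\qquad r(y_j)\le1/R_j,$$

*where $r(y_j)$ is formed with $R_j$. Then a subsequence converges uniformly to a singular extremal $z$ with $I(z)\le\nu$.*

Tonelli's compactness and semicontinuity theorems [22, chapter 3] state that, under (2), a sequence of arcs issuing from $0$ with $I\le\nu$ has a subsequence converging uniformly to an absolutely continuous arc $z$ with $I(z)\le\nu$. Pass to that subsequence. The integrals of $|y_j'|$ are bounded, so by Fatou's lemma $\liminf|y_j'(x_0)|<\infty$ for almost every $x_0$.

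Fix such an $x_0$, and take a further subsequence with $y_j'(x_0)\to v_0$. Let $\tilde z$ be the maximal solution of the Euler equations with $\tilde z(x_0)=z(x_0)$ and $\tilde z'(x_0)=v_0$. Let $X$ be a compact interval containing $x_0$ on which $\tilde z$ exists, and put $\beta=1+\max_X(|\tilde z|+|\tilde z'|)$.

Apply (20) on the largest subinterval of $X$ about $x_0$ where $|y_j|,|y_j'|\le\beta$. For large $j$ it makes these inequalities strict, so the subinterval is all of $X$. Hence $y_j\to\tilde z$ in $C^1(X)$, and $\tilde z=z$ wherever $\tilde z$ exists.

If $\tilde z'$ were bounded, $\tilde z$ would exist on $[0,1]$. We could then take $X=[0,1]$, contrary to $\|y_j\|\to\infty$. This proves lemma 10.

LEMMA 11. *There are no singular extremals if every solution of the Euler equations extends to $[0,1]$. Nor are there any if one of the inequalities*

$$|f_x|\le C(1+f),\qquad\quad|f_y|\le C(1+f)(1+|f_v|)$$

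*holds on each bounded set of $y$, with $C$ depending on the set. In particular there are none if $f$ is independent of $x$.*

The first assertion is immediate. For the others, consider a solution $(z,w)$ of (19) along which $z$ is bounded and $f$ is integrable. Under the second inequality, $w$ is bounded by Gronwall's inequality. Under the first, the function $H=\max_v(w\cdot v-f)$ is bounded, since its derivative along the solution is $-f_x$. As $H\ge|w|-\max_{|v|\le1}f$, the function $w$ is again bounded. In both cases $z'=V(x,z,w)$ is bounded.

## 10. Solution of the Fixed End-Point Problem from an Arbitrary Initial Arc

We can now state the main results.

THEOREM 2. *Let $f$ be of class $C^3$ and satisfy (2). There is a set of measure zero in $\mathbb R^n$, depending only on $f$, such that for every $\sigma$ outside it and every initial arc $y^{(0)}\in Y$ ending at $\sigma$, each run has one of the following two properties.*

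(i) *After finitely many cycles it coincides with Stein's method, and it converges quadratically to a strong relative minimum with nonconjugate end points.*

(ii) *A subsequence converges uniformly to a singular extremal $z$ with $z(1)=\sigma$ and $I(z)\le I(y^{(0)})$.*

*Under any of the conditions of lemma 11, property* (i) *holds.*

Take the union of the null sets $\{N=\infty\}$ of theorem 1, over positive integers $\nu$ and powers of two $R^*$. If $R$ is bounded in a run, the run belongs to one of these classes, and theorem 1 gives (i). If $R$ is unbounded, the arcs at which it is doubled satisfy the hypotheses of lemma 10, with $I(y^{(0)})$ in place of $\nu$. This gives (ii).

THEOREM 3. *Let $f$ be of class $C^3$ and satisfy (2). Let $\Sigma\subset\mathbb R^n$ be compact and let $\nu,\beta\ge1$. Suppose no singular extremal with $I\le\nu$ ends in $\Sigma$. Then there are a constant $C$ and a Borel function $N$ on $\Sigma$ with*

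$$\operatorname{meas}\{\sigma\in\Sigma:N(\sigma)>t\}\le Ct^{-2},\qquad\int_\Sigma N\,d\sigma<\infty,$$

*such that conclusions* (a) *and* (b) *of theorem 1 hold for every run with $\sigma\in\Sigma$, $\|y^{(0)}\|\le\beta$, and $I(y^{(0)})\le\nu$.*

The initial values of $R$ in these runs are bounded. If $R$ were not bounded uniformly over all of them, there would be doublings at arbitrarily large values of $R$. Lemma 10 would then give a singular extremal with $I\le\nu$ ending in $\Sigma$. Hence all the runs belong to one class $(\nu,R^*)$, and theorem 1 applies. Finally,

$$\int_\Sigma N\,d\sigma\le\operatorname{meas}\Sigma+\int_1^\infty Ct^{-2}\,dt<\infty .$$

In particular, let $\sigma$ be drawn from any distribution on $\Sigma$ with bounded density. Under the hypotheses of theorem 3, the mean number of cycles needed to come within $\epsilon$ of the limiting minimum is at most

$$C+\log_2\log_2(1/\epsilon).$$

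This is the form of bound that the local theory gives for an initial arc already close to the solution.

## 11. Examples

EXAMPLE I. *The exponent 2 in theorem 3 cannot be increased for this method, in any dimension.*

Let $f=\frac12|v|^2+g(y_1)$, where $g\ge0$ is smooth and $g(u)=\frac12\pi^2(4-u^2)$ for $|u|\le1$. By lemma 11 there are no singular extremals. Let $\Sigma$ be the ball $|\sigma|\le1/4$, and take $y^{(0)}=\sigma x$. The run starts with $R=1$ and with residual $r_0=\pi^2|\sigma_1|/3$.

On the ball $\|y\|\le1$, the operator $T$ is affine, and $\kappa=0$ by Wirtinger's inequality. Let $m$, $L$ belong to this ball, and let $\sigma_1\ne0$ be small. For as long as $\|y\|\le1/2$, the parameter $R$ is not doubled, and we claim that

$$\|T(y)\|_2\le r_0,\qquad0<r(y)\le Lr_0/m. \tag{25}$$

This is true at the start. If it holds at $y$, the trial has $\lambda=2s>0$, and (14) gives $\|\eta\|\le C|\sigma_1|^{1/2}\le1/2$. Hence $T(y_+)=-\lambda\eta\ne0$. By (13) and (12),

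$$\lambda\|\eta\|_2\le r_0,\qquad\lambda\|\eta\|\le\frac{\lambda r(y)+Lr_0}{m+\lambda}\le\frac{Lr_0}m,$$

which is (25) for $y_+$.

At least $c|\sigma_1|^{-1/2}$ cycles, all with $\lambda>0$, are therefore needed to leave the ball $\|y\|\le1/2$. During them the arc is at distance at least $1/2$ from every extremal with $\kappa>0$. Any function $N$ as in theorem 3 must thus satisfy $N(\sigma)\ge c|\sigma_1|^{-1/2}$ for small $\sigma_1\ne0$. Consequently $\operatorname{meas}\{N>t\}\ge ct^{-2}$ for large $t$.

EXAMPLE II. *The exceptional set in theorem 2 cannot be omitted.*

Let $n=1$, $f=\frac12v^2+\frac14(y^2-\pi^2)^2$, and $\sigma=0$. There are no singular extremals. Multiplying the Euler equation by $y$ and integrating gives

$$\int_0^1(y'^2-\pi^2y^2+y^4)\,dx=0.$$

By Wirtinger's inequality, $y=0$ is the only extremal joining the end points, and on it they are conjugate. Neither (i) nor (ii) is possible.

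EXAMPLE III. *Alternative* (ii) *cannot be omitted.*

Ball and Mizel [20] studied the integrand $f=(x^2-y^3)^2v^{14}+\alpha v^2$, which satisfies (2). They showed that for small $\alpha>0$ and all large $\sigma$, no smooth solution of the Euler equation on $[0,1]$ joins the end points. For these $\sigma$ no method can have property (i). By theorem 2, for almost all of them every run has a subsequence converging to a singular extremal.
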